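# When Is Second Order Enough? Minimax Inference for the Mean of a Variable Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariate takes finitely many values, the mean of an outcome missing at random has an exact second-order expansion, whose remainder is a product of three estimation errors. We ask whether this remainder can be improved. We find the minimax rate as a function of the sample size, the number of strata, the three convergence rates, and the norms in which those rates hold. The result is sharp up to a subpolynomial factor in general, and up to constants when the third estimator is informative. The rate is attained by an estimator whose order varies across strata. In an explicit region the second-order estimator is asymptotically minimax, including the constant. Every order $m\ge3$ also has its own region, but there the influence function correction loses a factor $2^{m-2}$ to a Chebyshev modification. A single estimator is efficient throughout the interior of the range in which $\sqrt n$-consistency is possible. With $n^\kappa$ strata and $1/2<\kappa<1$, the common convergence rate required is $n^{-1/4}$ in $L^2$, $n^{-1/6}$ in $L^3$, and an explicit function of $\kappa$ in stronger norms.

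## 1 Introduction

Doubly robust estimators of a mean under missingness at random have a bias equal to a product of two errors, one in the outcome regression and one in the missingness score. Second-order estimators remove the leading part of this bias. Díaz, Carone and van der Laan [3], building on [10], base their proposal on an expansion that is exact for a finitely supported covariate. Its remainder has a third factor, the relative error in the covariate distribution of the respondents. They note that a finite but rich support remains difficult, and they construct a targeted estimator, the 2-TMLE, that avoids inverse weighting by an estimated covariate distribution.

It is tempting to conclude from this expansion that rates of $n^{-1/6}$ can replace the usual $n^{-1/4}$, and that further expansion would lower the requirement again. We examine both conclusions by asking the following question. Given three initial estimators with stated accuracies, is the third-order remainder the smallest error that any estimator can guarantee?

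Higher-order estimators are reviewed in [14]. Two lines of work are closest to our question. The first treats the initial estimators as black boxes. For continuously distributed covariates it shows that the product of two errors cannot be improved [1, 5], so that a second-order correction leaves the minimax rate unchanged [8] unless smoothness is added [2]. The second studies a covariate with $k$ values and no initial estimators. Zeng et al. [16] place the minimax error between $n^{-1/2}+k/(n\log n)$ and $n^{-1/2}+k/n$, and the lower value is attained in [13]. Zeng et al. also show that a second-order estimator benefits from knowledge of the covariate distribution. We know of no published black-box lower bound that matches a remainder of third or higher order.

We obtain such bounds, together with matching estimators. Our rate formula contains the two-error product and, up to subpolynomial factors, the rate $k/n$ as extreme cases. Between them it identifies where second-order estimation is optimal and what should replace it elsewhere.

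Several of our tools are borrowed. The corrections are sample-split versions of the higher-order influence functions of [9], where terms are also truncated to control the variance. The lower bound combines mixtures over cells, as in [11], with moment matching, as in [7, 15]. Chebyshev polynomials were combined with predicted frequencies in [4] to estimate a support size.

Section 2 reviews second-order estimation and defines the model. Section 3 presents the estimator and the main theorems, and Section 4 works out two cases. All proofs are in the Appendix.

## 2 Review of Second-Order Estimation Theory

We observe $n$ independent copies of $O=(W,A,AY)\sim P_0$, with empirical distribution $P_n$. The outcome $Y\in[0,1]$ is seen when $A=1$. The covariate $W$ takes at most $k\ge3$ values, which we call strata. Define

$$q_0(w)=P_0(W=w),\quad g_0(w)=P_0(A=1\mid W=w),\quad \bar Q_0(w)=E_0(Y\mid A=1,W=w),$$

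and $r_0=g_0q_0$. The target is $\psi_0=\sum_w q_0(w)\bar Q_0(w)$. Its efficient influence function in the nonparametric model is $D^{(1)}=\phi_0-\psi_0$, where $\phi_0=\bar Q_0+A(Y-\bar Q_0)/g_0$.

We are given initial estimators $\hat Q$, $\hat g$ and $\hat r$, the first two with values in $[0,1]$. They come from external data and are treated as fixed. Put $\hat q=\hat r/\hat g$ and

$$e_1=\bar Q_0-\hat Q,\qquad e_2=g_0/\hat g-1,\qquad e_3=r_0/\hat r-1 .$$

The first-order estimator $P_n\hat\phi$, where $\hat\phi=\hat Q+A(Y-\hat Q)/\hat g$, has bias $R_2=\sum_w q_0e_1e_2$. The second-order estimator of [10] is

$$P_n\hat\phi+\frac1{n(n-1)}\sum_{i\ne j}\frac{A_i\{Y_i-\hat Q(W_i)\}\,1\{W_i=W_j\}}{\hat r(W_i)}\Big\{1-\frac{A_j}{\hat g(W_j)}\Big\}.\tag{1}$$

Its bias is the remainder in [3, Section 3.1],

$$R_3=-\sum_w q_0(w)\,e_1(w)e_2(w)e_3(w).$$

Our model restricts each factor of $R_3$. Fix $L\ge3$, exponents $p_1,p_2,p_3\in[2,\infty]$, and radii $\delta_1,\delta_2,\delta_3\in(0,1]$ with $\delta_1\ge n^{-1/2}$. For initial estimators with $\hat g\ge1/L$, let $\mathcal M$ be the set of all $P_0$ such that

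$$g_0\ge 1/L,\qquad 1/L\le r_0/\hat r\le L,\qquad \|e_i\|_{L^{p_i}(q_0)}\le\delta_i\quad(i=1,2,3).$$

The minimax risk is

$$\mathcal R_n=\sup_{\hat Q,\hat g,\hat r}\ \inf_{\tilde\psi}\ \sup_{P_0\in\mathcal M}\{E_0(\tilde\psi-\psi_0)^2\}^{1/2}.$$

The radii and $k$ may depend on $n$, and the strata may have very unequal probabilities.

## 3 Mixed-Order Estimation

An error concentrated on a set of probability $t$ can have size

$$s_i(t)=\min(1,\delta_it^{-1/p_i}).$$

For $m\ge1$ define

$$B_m(t)=t\,s_1(t)s_2(t)s_3(t)^{m-1},\qquad V_m(t)=\Big(\frac tn\Big)^{1/2}\Big(\frac k{nt}\Big)^{(m-1)/2}.$$

Consider $k$ equally likely strata of total probability $t\le k/n$. On these strata, $B_m(t)$ is the bias left by an estimator of order $m$, and $V_m(t)$ is its standard deviation. Put $t_0=\min(1,k/n)$ and

$$\rho_M=\max_{1\le m\le M}\ \sup_{0<t\le t_0}\min\{B_m(t),V_{m+1}(t)\},\qquad \rho=\sup_M\rho_M.\tag{2}$$

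Each minimum compares the bias at order $m$ with the cost of moving to order $m+1$. The next lemma shows that $B_m$ controls the bias for errors of any shape. Write $\bar B_m(\tau)=\sup_{0<t\le\min(\tau,1)}B_m(t)$.

**Lemma 1.** *If $P_0\in\mathcal M$ and $S$ is a set of strata with $q_0(S)\le\tau$, then*

$$\sum_{w\in S}q_0\,|e_1e_2e_3^{m-1}|\le L^m\bar B_m(\tau).$$

### 3.1 Estimator with Stratum-Specific Orders

Given a maximal order $M\ge2$ and a noise budget $\omega>0$, the estimator is computed as follows.

**Step 1.** *Classify the strata.* Let $\lambda_w=n\hat q(w)$. Call $w$ heavy if $\lambda_w>\log^2n$, and light otherwise.

**Step 2.** *Assign orders.* If $k>n^2\omega^2$, give every light stratum the order $m_w=1$. Otherwise let $m_w$ be the largest $m\in\{2,\dots,M\}$ such that $k\lambda_w^{2-m}\le n^2\omega^2$.

**Step 3.** *Estimate the errors.* Take $M$ disjoint subsamples of size $\lfloor n/M\rfloor$, with empirical distributions $P^{(1)},\dots,P^{(M)}$. With $1_w=1\{W=w\}$, compute

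$$U_1(w)=\frac{P^{(1)}\{1_wA(Y-\hat Q)\}}{\hat r(w)},\qquad U_2(w)=\frac{P^{(2)}\{1_w(1-A/\hat g)\}}{\hat q(w)},$$

and $U_l(w)=1-P^{(l)}(1_wA)/\hat r(w)$ for $l\ge3$.

**Step 4.** *Combine.* Let $\bar Y_w$ be the mean observed outcome in stratum $w$, or zero if there is none. Define

$$\hat\psi=\sum_{w\text{ heavy}}P_n(1_w)\bar Y_w+\sum_{w\text{ light}}\Big\{P_n(1_w\hat\phi)+\hat q(w)\sum_{j=2}^{m_w}\prod_{l=1}^jU_l(w)\Big\}.$$

**Theorem 1.** *Uniformly in $k$, the radii and the norms,*

$$\mathcal R_n=n^{o(1)}\,(n^{-1/2}+\rho).$$

*Suppose further that, for some $\gamma>0$, either of the following holds:*

*1a. $\delta_3(n/k)^{1/p_3}\le n^{-\gamma}$; or*

*1b. $k\ge n^{1+\gamma}$.*

*Then $\mathcal R_n\asymp n^{-1/2}+\rho$, with constants depending only on $L$ and $\gamma$. The upper bound is attained by $\hat\psi$ with $M=1+\lceil1/\gamma\rceil$ and $\omega=n^{-1/2}+\rho$.*

The main step of the lower bound is the construction of two priors under which any $m$ observations have the same joint law, while the means of $\psi_0$ differ by a multiple of $B_m(t)$. The priors can be distinguished only through pairs of strata that receive at least $m+1$ observations. This limits the attainable precision to $V_{m+1}(t)$.

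Strata with expected count at most one have total probability at most $k/n$. Condition 1a says that $\hat r$ remains accurate, on average, over any set of that probability. Two extreme cases connect the theorem with earlier work. If $k\ge n^2$, then $\rho=\delta_1\delta_2$, as for continuous covariates. If all radii equal one, then $\rho=\min(1,k/n)$.

### 3.2 Exact Optimality of the Second-Order Estimator

When the bias of one order dominates (2), we can also identify the constant.

**Theorem 2.** *Fix $m\ge2$ and let $\beta=\delta_1\delta_2\delta_3^{m-1}$. Assume either that $p_3=\infty$, or that $m=2$ and $\sum_i1/p_i\le1$. Provided that*

1. *$n^{-1/2}+\rho_{m-1}=o(\beta)$; and*
2. *for some sequence $t_n\le t_0$, we have $\max_is_i(t_n)\to0$, $B_m(t_n)=\beta$ and $\beta=o\{V_{m+1}(t_n)\}$,*

*the minimax risk satisfies*

$$\mathcal R_n=\{1+o(1)\}\,2^{2-m}\,\delta_1\delta_2\delta_3^{m-1}.$$

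*For $m=2$ this risk is attained by the estimator (1).*

Under these conditions with $m=2$, no estimator improves on Hölder's bound for $R_3$, even by a constant factor. The situation changes at third order. The influence function corrections in Step 4 leave the factor $(-e_3)^{m-1}$ in the bias. Reweighting them replaces this monomial by a Chebyshev polynomial, whose maximum on $[-\delta_3,\delta_3]$ is asymptotically smaller by $2^{m-2}$. Section 4 shows that the conditions can be met for every $m$.

### 3.3 Estimation with Unknown Convergence Rates

The budget in Theorem 1 depends on the radii, which are seldom known. The next result removes this dependence.

**Theorem 3.** *Let $M=\max(2,\lceil\log\log n\rceil)$.*

*(a) Take $\omega=n^{-1/2}\exp(-\sqrt{\log n})$. If $\delta_1,\delta_2\to0$ and $\rho\le n^{-1/2-\gamma}$ for some $\gamma>0$, then, uniformly over the initial estimators and over $\mathcal M$,*

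$$\hat\psi-\psi_0=P_nD^{(1)}+o_P(n^{-1/2}).$$

*(b) There is an estimator, depending on neither the radii nor the norms, whose error is at most $n^{o(1)}(n^{-1/2}+\rho)$ with probability tending to one uniformly.*

By Theorem 1, no estimator is uniformly $\sqrt n$-consistent if $\rho\ge n^{-1/2+\gamma}$. On the polynomial scale, the estimator in (a) is therefore efficient throughout the interior of the feasible range.

**Comparison with Estimators That Do Not Use $\hat r$.** For discrete covariates, the 2-TMLE of [3] depends only on the sample, $\hat Q$ and $\hat g$. Consider any estimator with this property. Every $P_0$ in the model with $\delta_3=1$ also belongs to the model with $\hat r=r_0$, for every $\delta_3$. The worst-case risk of such an estimator is therefore at least the minimax risk at $\delta_3=1$, which is

$$n^{o(1)}\{n^{-1/2}+B_1(t_0)\}.\tag{3}$$

Up to a subpolynomial factor, this rate is already achieved by stratum means on the heavy strata and the first-order estimator on the light ones. Hence every polynomial gain from second-order terms requires outside information about the covariate distribution. This does not contradict [3, Theorem 1], which concerns a fixed distribution.

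**Stratification on the Missingness Score.** Following [3, Section 3.2], let $W$ be arbitrary, and suppose that $g_0$ and $\hat g$ are functions of a known summary $S(W)$ with $k$ values. Let $\hat r$ estimate $P_0(S=\cdot\,,A=1)$. Put $Y'=\{1+Y-\hat Q(W)\}/2$, and let $\psi'$ be the target for the data $(S,A,AY')$. Then $\psi_0=P_0\hat Q+2\psi'-1$. The initial regression $1/2$ has error $E_0(e_1\mid S)/2$, whose norm is at most $\delta_1$ by Jensen's inequality. The upper bounds of Theorem 1 thus hold with $k$ equal to the number of level sets. The lower bounds follow from the case $W=S$.

## 4 Illustrations

### 4.1 A Common Convergence Rate

**Corollary 1.** *Let $k=n^\kappa$, and let $\delta_i=n^{-a}$ and $p_i=p$ for all $i$, where $0<a\le1/2$. For $1/2<\kappa<1$ put*

$$a^*=\frac1{2p}+\max_{m\ge2}\Big(\frac1{m+1}-\frac1p\Big)_+\Big(\frac12-\frac{m(1-\kappa)}{m-1}\Big)_+ .$$

*Put $a^*=0$ for $\kappa<1/2$ and $a^*=1/4$ for $\kappa>1$. If $a>a^*$, the estimator of Theorem 3(a) is efficient. If $a<a^*$, no estimator is uniformly $\sqrt n$-consistent.*

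Table 1: The critical exponent $a^*$.

| | $\kappa=3/4$ | $\kappa=9/10$ | $\kappa\uparrow1$ | $\kappa>1$ |
|---|---|---|---|---|
| $p=2$ | 1/4 | 1/4 | 1/4 | 1/4 |
| $p=3$ | 1/6 | 1/6 | 1/6 | 1/4 |
| $p=4$ | 1/8 | 3/20 | 1/6 | 1/4 |
| $p=\infty$ | 1/30 | 1/10 | 1/6 | 1/4 |

Consider $1/2<\kappa<1$. With equal $L^2$ rates, no method weakens the first-order requirement, because all three errors may be concentrated on the same small set. With $L^3$ rates, the requirement $n^{-1/6}$ suggested by $R_3$ is exactly right, and no higher-order method weakens it. By (3), an estimator that ignores $\hat r$ then needs $a\ge(1+2\kappa)/12$, which exceeds $1/6$. Orders above two lower the threshold only when $p>3$, and their advantage vanishes as $\kappa\uparrow1$.

For $p=3$, Theorem 2 applies with $m=2$ and $t_n=n^{-3a}\log n$ whenever

$$\frac{3-2\kappa}9<a<\frac{\min(1,2-\kappa)}6 .$$

For example, if $k=n$ and $1/9<a<1/6$, then $\mathcal R_n\sim n^{-3a}$, and (1) is exactly asymptotically minimax.

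### 4.2 Mean Square Rates with a Uniformly Accurate $\hat r$

Take $(p_1,p_2,p_3)=(2,2,\infty)$ and $\delta_1=\delta_2=\delta$, with $\delta^2\le k/n$. Then $B_m(t)=\min(t,\delta^2)\delta_3^{m-1}$. Solving $t\delta_3^{m-1}=V_{m+1}(t)$ gives

$$\rho=\sup_{m\ge1}\min\Big\{\delta^2\delta_3^{m-1},\ \frac{k^{m/(m+1)}\,\delta_3^{(m-1)^2/(m+1)}}{n}\Big\}.$$

Now fix $m\ge2$ and take $k=n$, $\delta_3=1/\log n$ and $\delta^2=n^{-b}$, where $1/(m+1)<b<1/m$. The conditions of Theorem 2 hold with $t_n=\delta^2\log n$, so that

$$\mathcal R_n\sim2^{2-m}\,n^{-b}(\log n)^{1-m}.$$

Thus the remainder of every order is the minimax rate for some choice of parameters.

## 5 Discussion

The third-order remainder is the minimax error in part of the parameter range, and formula (2) gives the rate in general. The norm in which the initial estimators converge matters as much as their rate. The best order also depends on the stratum, because better sampled strata can afford more corrections.

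Some questions remain open. We have not determined the subpolynomial factor when conditions 1a and 1b both fail, nor what happens at $a=a^*$. The risk is a worst case over the initial estimators, so a particular $\hat q$ may permit a faster rate. Our constants grow quickly with $M$, and we make no claim about performance in small samples. Finally, kernel smoothing on continuous covariates adds a representation error, which we have not studied.

## Appendix: Proofs

Below, $C$ depends only on $L$, and $K_M$ denotes a quantity bounded by $(CM)^{CM}$. We assume $n\ge\max(3,M)$ and write $\|X\|=(E_0X^2)^{1/2}$. The light strata have total $\hat q$-mass at most $\ell=k\log^2n/n$.

In $\mathcal M$ we have $L^{-2}\le q_0/\hat q\le L^2$, $r_0\ge\hat q/L^2$, $|e_1|\le1$ and $|e_2|,|e_3|\le L$. Also $B_{m+1}(t)\le B_m(t)\le t$. Since $B_m(t)/t$ is nonincreasing,

$$\bar B_m(c\tau)\le c\,\bar B_m(\tau)\qquad(c\ge1).\tag{4}$$

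### A.1 Proof of Lemma 1

We may assume $\tau\le1$. For $\alpha\in[0,1]^2\times[0,m-1]$, let $F(\alpha,t)=t\prod_i(\delta_it^{-1/p_i})^{\alpha_i}$, so that $B_m(t)=\min_\alpha F(\alpha,t)$. If $\sum_i\alpha_i/p_i\le1$, Hölder's inequality gives

$$\sum_Sq_0|e_1e_2e_3^{m-1}|\le L^m\sum_Sq_0\prod_i|e_i|^{\alpha_i}\le L^mF(\alpha,\tau).$$

If $\sum_i\alpha_i/p_i>1$, then $\sup_{t\le\tau}F(\alpha,t)=\infty$. The left side is therefore at most $L^m\min_\alpha\sup_{t\le\tau}F(\alpha,t)$.

The function $\log F$ is affine in $\alpha$ and affine in $\log t$. Both arguments range over convex sets, and the first set is compact. By Sion's minimax theorem [12], the minimum and supremum may be exchanged. ∎

### A.2 Risk of the Mixed-Order Estimator

Let $\Delta=\sum_{w\text{ light}}q_0e_1e_2(-e_3)^{m_w-1}$, and let $\Delta_M$ be the part of this sum with $m_w=M$.

**Lemma 2.** *For $P_0\in\mathcal M$,*

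$$\|\hat\psi-\psi_0-P_nD^{(1)}-\Delta\|\le K_M\{\omega+\min(n^{-1/2},\omega\log n)\}+\frac C{\sqrt n}\Big(\delta_1+\delta_2+\frac1{\log n}\Big).$$

*Proof.* Note that $\psi_0+P_nD^{(1)}=P_n\phi_0$.

*Heavy strata.* There are at most $L^2n/\log^2n$ of these. Let $N_w$ count the observations in stratum $w$, and $N_w^1$ those with $A=1$. By Chernoff's bound, the event $\mathcal E$ that $N_w^1\ge nr_0(w)/2$ for all heavy $w$ has probability at least $1-Cn^{-2}$. On $\mathcal E$, the heavy part of $\hat\psi-P_n\phi_0$ equals

$$\frac1n\sum_{w\text{ heavy}}\Big\{\frac{N_w}{N_w^1}-\frac1{g_0(w)}\Big\}\sum_{i:W_i=w}A_i\{Y_i-\bar Q_0(w)\}.$$

Given all $(W_i,A_i)$, its second moment is at most $n^{-2}\sum_w(N_w-N_w^1/g_0)^2/N_w^1$. We have $E_0(N_w-N_w^1/g_0)^2\le L^2nr_0$. Off $\mathcal E$, the heavy part is bounded by $C$. Its norm is therefore at most $Cn^{-1/2}/\log n$.

*Mean on the light strata.* The means of $U_1$, $U_2$ and $U_l$ for $l\ge3$ are $(1+e_3)e_1$, $-e_2q_0/\hat q$ and $-e_3$. Because the subsamples are independent, the contribution of a light stratum to $\hat\psi-P_n\phi_0$ has mean

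$$q_0e_1e_2\Big\{1-(1+e_3)\sum_{j=2}^{m_w}(-e_3)^{j-2}\Big\}=q_0e_1e_2(-e_3)^{m_w-1}.\tag{5}$$

*Variance on the light strata.* Since $|\hat\phi-\phi_0|\le L(|e_1|+|e_2|)$, the first-order part has standard deviation at most $Ln^{-1/2}(\delta_1+\delta_2)$.

The correction of order $j$ is $G_j=\sum_wc_w\prod_{l\le j}U_l(w)$, where $c_w=\hat q(w)1\{w\text{ light},\,m_w\ge j\}$. Up to additive constants, the coordinates of $U_l$ are averages of functions with disjoint supports. Hence its covariance matrix satisfies $\Sigma_l\preceq D=\operatorname{diag}(CM/\lambda_w)$. Let $\mu_l$ be its mean vector, whose entries are bounded by $C$. By the Schur product theorem,

$$E_0G_j^2=c^\top\Big\{\bigodot_{l\le j}(\mu_l\mu_l^\top+\Sigma_l)\Big\}c\le c^\top\Big\{\bigodot_{l\le j}(\mu_l\mu_l^\top+D)\Big\}c,$$

where $\odot$ is the entrywise product. Off the diagonal, the last matrix equals $\bigodot_l\mu_l\mu_l^\top$, whose quadratic form is $(E_0G_j)^2$. Therefore

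$$\operatorname{Var}(G_j)\le K_M\sum_wc_w^2\sum_{l=1}^j\lambda_w^{-l}.\tag{6}$$

For $2\le l\le m_w$, Step 2 ensures that $\hat q(w)^2\lambda_w^{-l}\le\omega^2/k$. The terms with $l=1$ sum to at most $\min(L^2,\ell)/n$. Corrections are used only when $k\le n^2\omega^2$, and then $\ell/n\le\omega^2\log^2n$. Summing the standard deviations completes the proof. ∎

**Lemma 3.** *Suppose that $\omega\ge\rho_{M-1}$.*

*(i) If $k\le n^2\omega^2$, then $|\Delta-\Delta_M|\le K_M\rho_{M-1}$ and $|\Delta_M|\le K_M\bar B_M(\ell)$.*

*(ii) If $k>n^2\omega^2$, then $|\Delta|\le C\rho_{M-1}\log^2n$. The logarithmic factor may be omitted when $k\ge n$.*

*Proof.* (i) Let $2\le m<M$. A stratum of order $m$ has $k\lambda_w^{1-m}>n^2\omega^2$. These strata therefore have total $\hat q$-mass at most

$$\tau_m=\frac kn\Big(\frac k{n^2\omega^2}\Big)^{1/(m-1)}\le\frac kn .$$

The function $V_{m+1}$ is strictly decreasing, and $V_{m+1}(\tau_m)=\omega$. For $t<\min(\tau_m,1)$ we thus have $V_{m+1}(t)>\rho_{M-1}$, and (2) forces $B_m(t)\le\rho_{M-1}$. By continuity, $\bar B_m(\tau_m)\le\rho_{M-1}$. Lemma 1 and (4) bound the contribution of order $m$ by $L^{m+2}\rho_{M-1}$. They also give the bound on $\Delta_M$.

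(ii) Here $V_2=\sqrt k/n>\rho_{M-1}$, so $\bar B_1(k/n)\le\rho_{M-1}$. Lemma 1 and (4) give $|\Delta|\le L^3\bar B_1(\ell)\le L^3\bar B_1(k/n)\log^2n$. If $k\ge n$, then $\bar B_1(\ell)=\bar B_1(k/n)$. ∎

**Lemma 4.** *We have $\rho\le n^{1/M}\rho_M$ and $\bar B_M(\ell)\le n^{1/M}\rho_M\log^2n$. Under condition 1a or 1b, if $M\ge1+1/\gamma$, both $\rho$ and $\bar B_M(\ell)$ are at most $\max(\rho_M,n^{-1/2})$.*

*Proof.* Let $\tau=n^{-1/M}k/n$. For $t\le\min(\tau,1)$ we have $V_{M+1}(t)\ge\sqrt t\ge B_M(t)$. Hence $\bar B_M(\tau)\le\rho_M$. Moreover $\rho\le\max\{\rho_M,\bar B_M(k/n)\}$. The first two claims now follow from (4).

Under 1b, $\tau\ge1$. Under 1a, every $t>\tau$ has $s_3(t)\le n^{-\gamma+1/(Mp_3)}\le n^{-\gamma/2}$, so $B_M(t)\le n^{-1/2}$ for $\tau<t\le1$. In both cases $\bar B_M(1)\le\max(\rho_M,n^{-1/2})$. ∎

### A.3 The Lower Bound

Put $c_1=1$ and $c_m=2^{2-m}$ for $m\ge2$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation distance is at most $H$, so any statistic $T$ and real number $h$ satisfy

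$$\max\{E_P(T-h)^2,E_{P'}(T+h)^2\}\ge h^2\int\min(dP,dP')\ge h^2\{1-H(P,P')\}.\tag{7}$$

**Lemma 5.** *Let $m\ge1$ and $0<t\le t_0$. Let $u_1,u_2,u_3\in(0,1/8]$ satisfy $u_i\le(1-u_2-u_3)s_i(t)$, and put $\Gamma=tu_1u_2u_3^{m-1}$. For an absolute constant $C_0$,*

$$\mathcal R_n\ge c_m\Gamma\,\{1-C_0\Gamma/V_{m+1}(t)\}_+^{1/2}-n^{-1/2}.$$

*Proof. Submodel.* Form $J=\lfloor(k-1)/2\rfloor\ge k/4$ pairs of strata. Give each paired stratum $\hat q$-mass $t/(2J)$, and put any remaining mass on one further stratum, which is left unperturbed. Set $\hat g=\hat Q=1/2$ and let $Y$ be binary.

Each pair has probability $t/J$ and a parameter $(x_1,x_2,x_3)$ with $|x_i|\le u_i$. Given that an observation falls in the pair, the outcomes in its first stratum have the following probabilities.

| $A=0$ | $A=1,\ Y=1$ | $A=1,\ Y=0$ |
|---|---|---|
| $(1+x_3+2x_2)/4$ | $(1+x_3+2x_1)/8$ | $(1+x_3-2x_1)/8$ |

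The second stratum uses the same formulas with parameter $((-1)^mx_1,-x_2,-x_3)$. The six probabilities sum to one. In the first stratum,

$$\frac{q_0}{\hat q}=1+x_2+x_3,\qquad e_1=\frac{x_1}{1+x_3},\qquad e_2=\frac{-x_2}{1+x_2+x_3},\qquad e_3=x_3,$$

and likewise in the second. Thus $|e_i|\le s_i(t)$ on a set of probability $t$, and $e_i=0$ elsewhere. Also $g_0\ge5/12$ and $|e_3|\le1/8$. Every such law belongs to $\mathcal M$.

*Priors.* If $m=1$, let $\sigma=1$ and $x_3=0$. If $m\ge2$, let $I$ be uniform on $\{0,\dots,2m-3\}$, and put

$$\sigma=(-1)^I,\qquad x_3=u_3\cos\{\pi I/(m-1)\}.$$

Let $T_j$ be the Chebyshev polynomial of degree $j$. Discrete Fourier orthogonality shows that $E\{\sigma T_j(x_3/u_3)\}$ is zero for $j<m-1$ and one for $j=m-1$. Hence

$$E(\sigma x_3^j)=0\quad(j<m-1),\qquad E(\sigma x_3^{m-1})=c_mu_3^{m-1}.\tag{8}$$

The variable $x_3$ takes $m$ values $z_1,\dots,z_m$, placed symmetrically about zero. By (8), the functional $f\mapsto E\{\sigma f(x_3)\}$ is $c_mu_3^{m-1}$ times the divided difference at these points. It follows that

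$$\Big|E\frac\sigma{1+x_3}\Big|=\frac{c_mu_3^{m-1}}{\prod_l(1+z_l)}\ge c_mu_3^{m-1}.\tag{9}$$

Both displays also hold for $m=1$.

For $\theta=\pm1$, draw an independent uniform sign $\sigma'$ and set $x_1=\theta u_1\sigma\sigma'$ and $x_2=u_2\sigma'$. Do this independently for all pairs. The vector $((-1)^{m-1}\sigma,-x_3)$ has the same law as $(\sigma,x_3)$. The two strata in a pair therefore have identically distributed parameters.

*Separation.* A stratum with parameter $x$ contributes $\hat q\{x_1+x_1x_2/(1+x_3)\}$ to $\psi_0-1/2$. By (9), the prior mean of $\psi_0$ is $1/2+\theta h$, where $|h|\ge c_m\Gamma$. The pairs contribute independent terms bounded by $t/(4J)$. The prior variance is thus at most $t^2/(4k)\le1/n$.

*Distance.* Let $\mathbb P_\pm$ be the two mixture laws of the sample. The labels recording the pair of each observation have the same law under both. Given the labels, different pairs are independent.

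Consider a pair with $N$ observations. Relative to the law at $x=0$, its mixture density is

$$f_\theta=E\prod_{i=1}^N\Big\{1+\sum_{l=1}^3x_l\xi_l(O_i)\Big\}\ge2^{-N},$$

where the $\xi_l$ are fixed functions bounded by 2. Expanding the product gives $4^N$ monomials $x_1^{j_1}x_2^{j_2}x_3^{j_3}$, of degree at most $N$ and with coefficients bounded by $2^N$.

The expectation of a monomial depends on $\theta$ only if $j_1$ is odd. In that case, averaging over $\sigma'$ and using (8) shows that it vanishes unless $j_2$ is odd and $j_3\ge m-1$. Consequently

$$|f_+-f_-|\le2\cdot8^N(\Gamma/t)\,1\{N\ge m+1\},$$

and the squared Hellinger distance for the pair is at most $128^N(\Gamma/t)^21\{N\ge m+1\}$.

Let $\lambda=nt/k\le1$. Then $P(N=i)\le(4\lambda)^i/i!$. Since $H^2$ is subadditive over products,

$$H^2(\mathbb P_+,\mathbb P_-)\le J\frac{\Gamma^2}{t^2}\sum_{i\ge m+1}\frac{(512\lambda)^i}{i!}\le C_0^2\,\frac{k\lambda^{m+1}\Gamma^2}{t^2}=\frac{C_0^2\Gamma^2}{V_{m+1}(t)^2}.$$

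If $\tilde\psi$ has worst-case risk $R$, Minkowski's inequality bounds the $L^2(\mathbb P_\theta)$ norm of $\tilde\psi-1/2-\theta h$ by $R+n^{-1/2}$. Now apply (7). ∎

### A.4 Proof of Theorem 1

*Upper bound.* Let $\omega\ge n^{-1/2}+\rho$. In case (ii) of Lemma 3 we then have $k>n$. Lemmas 2 and 3 give

$$\|\hat\psi-\psi_0\|\le K_M\{\omega+\bar B_M(\ell)\}.\tag{10}$$

*Lower bound.* First take $g_0=\hat g=\hat Q=1/2$, $r_0=\hat r$, and binary outcomes with $\bar Q_0\equiv1/2\pm n^{-1/2}/4$. The two laws of the sample have $H^2\le1/4$. By (7), $\mathcal R_n\ge n^{-1/2}/6$.

Next apply Lemma 5 with $u_i=s_i(t)/8$, decreasing $u_1$ if necessary so that $\Gamma\le V_{m+1}(t)/(2C_0)$. This bounds $\mathcal R_n+n^{-1/2}$ below by a multiple of $\min\{B_m(t),V_{m+1}(t)\}$, with a constant depending only on $m$. Combining the two bounds gives

$$\mathcal R_n\ge c(M)(n^{-1/2}+\rho_M),\qquad c(M)>0.\tag{11}$$

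By (10), (11) and Lemma 4, for every fixed $M$,

$$c(M)\,n^{-1/M}\le\frac{\mathcal R_n}{n^{-1/2}+\rho}\le K_M\,n^{1/M}\log^2n .$$

Since $M$ is arbitrary, the first claim follows. Under 1a or 1b, the second part of Lemma 4 removes the factors that depend on $n$. ∎

### A.5 Proof of Theorem 2

For the lower bound, apply Lemma 5 at $t_n$ with $u_i=(1-s_2-s_3)s_i$. Then $\Gamma\sim\beta$, and conditions 1 and 2 give $\mathcal R_n\ge\{1-o(1)\}c_m\beta$.

For the upper bound, note that $\rho_{m-1}\ge\min\{B_1(t_n),V_2\}\ge\min(\beta,\sqrt k/n)$. Hence $\sqrt k/n=o(\beta)$.

Let $m=2$. The correction in (1) is the average, over permutations of the sample, of $G_2$ with $M=2$ and $c_w=\hat q(w)$ on all strata. Inequality (6) holds for these coefficients, so (1) has variance at most $C(1/n+k/n^2)=o(\beta^2)$. Its bias satisfies $|R_3|\le\beta$ by Hölder's inequality.

Let $m\ge3$, so that $p_3=\infty$ and $\delta_3\to0$. Take $M=m$ and $\omega=n^{-1/2}+\rho_{m-1}+\sqrt k/n=o(\beta)$. Define $\pi_2,\dots,\pi_m$ by the polynomial identity

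$$1-(1-y)\sum_{j=2}^m\pi_jy^{j-2}=\frac{T_{m-1}(y/\delta_3)}{T_{m-1}(1/\delta_3)}.$$

This is possible because the right side equals one at $y=1$. The right side tends to $y^{m-1}$, so each $\pi_j\to1$.

On strata of order $m$, multiply the $j$th correction in Step 4 by $\pi_j$. The variance bounds of Lemma 2 are unchanged up to constants. By Lemma 3(i), strata of lower order contribute a bias of $o(\beta)$. The calculation in (5), with $y=-e_3$, bounds the remaining bias by

$$\sum_wq_0|e_1e_2|\,\frac{|T_{m-1}(-e_3/\delta_3)|}{T_{m-1}(1/\delta_3)}\le\frac{\delta_1\delta_2}{T_{m-1}(1/\delta_3)}\sim2^{2-m}\beta .$$

This proves the theorem. ∎

The reweighting is necessary for this estimator. Since $B_{m-1}(t_n)\ge\beta$, condition 1 gives $V_m(t_n)\le\rho_{m-1}\le\omega$ for large $n$. The paired strata of Lemma 5 therefore receive order $m$. If every pair has parameter $(u_1,u_2,u_3)$, the unmodified estimator has $|\Delta|\sim\beta$.

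### A.6 Proof of Theorem 3

For this $M$ we have $K_M=\exp\{o(\sqrt{\log n})\}$ and $n^{1/M}=n^{o(1)}$.

(a) For large $n$, $\omega\ge\rho$. Lemmas 3 and 4 give $|\Delta|\le K_Mn^{1/M}\rho\log^2n=o(n^{-1/2})$. The bound in Lemma 2 is also $o(n^{-1/2})$.

(b) We use Lepski's method [6]. For $\omega_j=2^jn^{-1/2}$, $0\le j\le\lceil\log_2n\rceil$, let $I_j$ be the interval of radius $n^{2/M}\omega_j$ centered at the estimator with budget $\omega_j$. Choose the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and report the midpoint of this intersection.

Let $j^*$ be the first index with $\omega_{j^*}\ge n^{-1/2}+\rho$. By (10), Lemma 4 and Chebyshev's inequality, all $I_j$ with $j\ge j^*$ contain $\psi_0$, except with probability at most $K_Mn^{-2/M}\log^5n=o(1)$. On that event the reported value lies in $I_{j^*}$. Its error is then at most $4n^{2/M}(n^{-1/2}+\rho)$. ∎

### A.7 Proof of Corollary 1

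If $\kappa<1/2$, then $\rho\le k/n$. If $\kappa>1$, then $\min(n^{-2a},n^{\kappa/2-1})\le\rho\le n^{-2a}$. Theorems 1 and 3 settle these cases.

Let $1/2<\kappa<1$, and take $b$ in the interval $(1-\kappa,1-\kappa/2)$, which contains $1/2$. Then $V_2<n^{-b}$. For $m\ge2$ and $t=n^{-u}$, we have $V_{m+1}(t)>n^{-b}$ if and only if

$$u>v_m(b):=\frac{m(1-\kappa)+1-2b}{m-1}.$$

The numbers $v_m(b)$ decrease to $1-\kappa$, so this inequality implies $t\le t_0$. Also $B_m(t)>n^{-b}$ if and only if

$$u<b\quad\text{and}\quad a<\frac bp+(b-u)\Big(\frac1{m+1}-\frac1p\Big).$$

The interval $v_m(b)<u<b$ is nonempty for large $m$. Optimizing over $u$ and $m$ shows that $\rho>n^{-b}$ if and only if

$$a<\frac bp+\max_{m\ge2}\Big(\frac1{m+1}-\frac1p\Big)_+\{b-v_m(b)\}_+ .$$

The right side is continuous in $b$ and equals $a^*$ at $b=1/2$. Hence, for some $\gamma>0$, $a>a^*$ implies $\rho\le n^{-1/2-\gamma}$, and $a<a^*$ implies $\rho>n^{-1/2+\gamma}$. Theorems 3 and 1 complete the proof. ∎
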